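# Mixed-World Secure Computation at the Cost of a Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frameworks for privacy-preserving machine learning (PPML), such as Trident (NDSS 2020), multiply shared $\ell$-bit words in a constant number of rounds with $O(\ell)$ bits of communication. Share conversion, exact truncation, comparison and division have needed either more rounds or more communication.

We remove this gap for any fixed number of parties with an honest majority. Arithmetic-to-Boolean and Boolean-to-arithmetic conversion take $O(1)$ rounds and $O(\ell)$ bits, which is optimal. The same upper bound holds for exact truncation, division by a secret divisor, square roots, and every fixed finite automaton. Comparison is asymptotically cheaper still: it takes $O(1)$ rounds and $O(\ell^{1/2+\varepsilon})$ bits for any $\varepsilon>0$, with no error. On replicated shares, errorless comparison with $o(\ell)$ bits is possible exactly when there is an honest majority.

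The protocols are perfectly secure and need no setup, and the bounds count all communication. In Trident's four-party setting they tolerate one malicious party. The main tool is a secure zero test based on Behrend's sum-of-squares construction, made possible by dot products whose cost does not depend on their length.

## I. Introduction

A neural network alternates linear layers with truncations, comparisons and divisions. Arithmetic sharing suits the linear layers, while the other operations are naturally expressed on bits. ABY3 [1] and Trident [2] therefore move data between arithmetic, Boolean and garbled worlds. Trident asks how cheap this becomes with four parties, at most one of them malicious. Its dot product costs $O(\ell)$ bits at any length. Its arithmetic-to-Boolean conversion (A2B), however, takes $\Theta(\log\ell)$ rounds and $\Theta(\ell\log\ell)$ bits. Its reverse conversion (B2A) takes $\Theta(\ell^2)$ bits offline, and it divides with a garbled circuit.

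Trident's tables also list a comparison with constant rounds and $O(\ell)$ bits. The analysis behind that entry opens the product of the input with a random ring element, which leaks information: the product vanishes whenever the input does. The main text of the current version uses a logarithmic-depth adder instead. This leaves the question of whether the nonlinear operations can really be as cheap as a multiplication in both respects.

*Rounds vs Communication:* Constant-round bit decomposition is due to Damgård et al. [3], with improvements by Toft [4] and by Reistad and Toft [5]. These use $\Omega(\ell)$ multiplications of $\ell$-bit numbers. Kikuchi et al. [6] decompose with $O(\ell)$ bits, and Couteau [7] gives communication-efficient comparisons, but their round counts grow with $\ell$. Recent constant-round comparisons [8]–[10] are superlinear once preprocessing is counted. Constant-depth adders can have almost linear size [11], but they need superlinearly many wires [12], so paying for each wire cannot settle the question. For a secret divisor, the constant-round protocol of Dahl et al. [13] uses $O(\ell)$ operations on numbers of at least $\ell$ bits.

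*Sublinear Comparison:* Lipmaa and Toft [14] compare with a sublinear number of operations on large numbers, either after preprocessing or with a probability of error. To our knowledge, no errorless secure comparison or equality test with $o(\ell)$ bits in total was known.

*Our Setting:* We use replicated sharing among a fixed number of parties, of which Trident's sharing is a special case. Each party in Trident sees all but one of four summands of the secret. This is the number-on-the-forehead model. Chandra, Furst and Lipton [15] used Behrend's construction [16] to test, without privacy, whether such a sum has a given value using $O(\sqrt\ell)$ bits. Linial and Shraibman [17] describe this protocol explicitly in terms of carries. We make the test secure and build the other operations on it.

### A. Our Contribution

**1) Optimal Conversions.** A2B and B2A take $O(1)$ rounds and $O(\ell)$ bits (Theorem 2), and so does any fixed finite automaton on $\ell$ letters (Theorem 3). We summarize all dyadic blocks of the input at once, each at a cost sublinear in its length. Every carry is then one dot product of summaries.

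**2) Sublinear Comparison.** Sign extraction and comparison take $O(1)$ rounds and $O(\ell^{1/2+\varepsilon})$ bits. Equality takes $O(\sqrt\ell\log\ell)$ bits (Theorem 4).

**3) Division without Garbling.** Exact quotients and square roots take $O(1)$ rounds and $O(\ell)$ bits (Theorem 5). Hence a circuit of $s$ word operations and depth $\Delta$ takes $O(\Delta)$ rounds and $O(s\ell)$ bits (Corollary 6).

**4) Lower Bounds.** Both conversions need $\Omega(\ell)$ bits, and so does errorless comparison without an honest majority. For three parties, errorless comparison needs $\ell^{\Omega(1)}$ bits (Theorem 7).

| Operation | Trident: rounds, bits | This work: rounds, bits |
|---|---|---|
| A2B | $O(\log\ell)$, $O(\ell\log\ell)$ | $O(1)$, $O(\ell)$ |
| B2A | $O(1)$, $O(\ell^2)$ | $O(1)$, $O(\ell)$ |
| Comparison | $O(\log\ell)$, $\Omega(\ell)$ with the adder | $O(1)$, $O(\ell^{1/2+\varepsilon})$ |
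| Truncation | $O(1)$, $O(\ell)$, approximate | $O(1)$, $O(\ell)$, exact |
| Division | garbled circuit | $O(1)$, $O(\ell)$ |

*Table I: Total cost, including any offline phase.*

The results are asymptotic. The constants are large, and we claim no practical speedup at $\ell=64$.

## II. Preliminaries and Definitions

There are $n$ parties, connected by synchronous private channels, and a static adversary corrupts at most $t\ge1$ of them. We consider two settings:

- **(A)** $n=4$, $t=1$, and the adversary is malicious.
- **(P)** $n>2t$ are any constants, and the adversary is semi-honest.

Let $m=\binom nt$, and let $Q$ be the least power of two greater than $4m$. Hidden constants may depend on $n$ and $\varepsilon$. Inside asymptotic bounds, $\log k$ means $\log_2(k+2)$. Residues are identified with their least nonnegative representatives. We write $\mathbf 1\{\cdot\}$ for an indicator and $\lfloor\cdot\rceil$ for the nearest integer, with ties rounded up. A *one-hot* vector is a bit vector with exactly one 1.

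Inputs and outputs are shared. The ideal functionality for $f$ reconstructs the inputs from the honest parties' shares and gives the simulator the corrupt parties' input shares. The simulator chooses the corrupt output shares, which the functionality completes to a uniformly random sharing of the value of $f$. Security is *perfect* if the real and ideal executions are identically distributed.

Round and communication bounds are worst-case. Local computation takes polynomial time, except that sampling the masks in Theorems 3 and 5 takes expected polynomial time.

## III. Our Base Protocol

### A. Sharing Semantics

Number the $t$-element sets of parties $0,\dots,m-1$. The *register* $S_i$ is data held in common by all parties outside the $i$th set. A sharing $[\![v]\!]_R$ over a finite ring $R$ consists of components $v_i$, stored in $S_i$, with $\sum_iv_i=v$. We write $[\![v]\!]_M$ when $R=\mathbb Z_M$, and $[\![v]\!]^{\mathbf B}$ for sharings of the bits of $v$ over $\mathbb Z_2$.

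In setting (A), party $P_i$ holds every register except $S_i$. This is Trident's sharing, with $v_0=\mathsf m_v$ and $v_i=-\lambda_{v,i}$ for $i=1,2,3$.

Linear operations are local. Moreover, *any function of a single register is already shared in any ring*, with the other components set to zero. In particular, all bits and substrings of a component are shared for free.

### B. Programs

We describe protocols as programs. A program may apply public functions to individual registers at no cost, and it has three further instructions.

- **Gate** produces $[\![v]\!]_R$ for $v=\sum_{i<j}\phi_{ij}(S_i,S_j)$, where the $\phi_{ij}$ are public $R$-valued functions. It costs $\log|R|$. Any quadratic polynomial in values shared over $R$ is one gate, however many terms it has.
- **Coin** adds to a register a sample from a public distribution on a public range. It costs the length of the sample.
- **Open** publishes a value shared over $R$. It costs $\log|R|$.

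The *depth* of a program is its number of layers of parallel instructions. A complete program ends by passing each output through a gate, which refreshes the sharing.

A program is *admissible* if Coin and Open occur only in *masked openings*. A masked opening draws a coin $\rho_i$ into each register and runs an admissible subprogram. The subprogram computes $[\![y]\!]$, where $y$ is a function of the coins and the earlier register contents, and $y$ is then opened. We require:

> **(M)** For every $c$ and every fixing of the coins $\rho_i$, $i\ne c$, within their ranges, the distribution of $y$ does not depend on the earlier register contents.

The four-party gate below follows the multiplication of Fantastic Four [18].

> **Protocol $\Pi_{\mathsf{Gate}}$**
>
> **(A)** For each $i<j$, take a fresh uniform $r_{ij}\in R$ in $S_i$. The two parties other than $P_i,P_j$ each send $u_{ij}=\phi_{ij}(S_i,S_j)-r_{ij}$ to $P_i$, which places $u_{ij}$ in $S_j$. Set $v_i=\sum_{j>i}r_{ij}+\sum_{j<i}u_{ji}$.
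>
> **(P)** Assign each pair $i<j$ to a party holding both registers; one exists since $n>2t$. Every party deals a uniform sharing of the sum of its assigned terms, and these sharings are added.

To open a value, the holders of each component send it to the other parties, who take the majority. All coins of a register, including the $r_{ij}$, are chosen by one holder and sent to the other holders at the start.

### C. Achieving Guaranteed Output Delivery

In setting (A), the two recipients of the coins of $S_i$ compare them. If the coins differ or are out of range, a recipient *names* $P_i$. Likewise, $P_i$ names $P_j$ if its two copies of $u_{ij}$ differ or one is missing. No party may name itself.

After the coins are dealt, and after each layer, every party broadcasts a name or "ok". With four parties and one fault this takes $O(1)$ rounds and bits [19].

A named party is always honest. If the complainer is corrupt, everyone else is honest. If the complainer is honest, one of the two parties whose messages it compared is corrupt. So upon the first complaint we proceed as in SWIFT [20]. The named party receives its missing input components, takes majorities, evaluates $f$ and deals fresh output shares.

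**Theorem 1 (Security).** *Suppose an admissible program of cost $C$ and depth $\Delta$ computes a sharing of $f$ for all inputs and all coin values. Then $f$ has a perfectly secure protocol with $O(\Delta)$ rounds and $O(C)$ bits in settings (A) and (P). In (A), output delivery is guaranteed, and detected cheating adds a single cost linear in the input and output length.*

The proof is in Appendix C. If the parties abort upon a complaint instead, the additional cost disappears. All programs below are admissible and correct for every value of the coins.

## IV. Mixed Protocol Framework

### A. Signed Digits

We use the carry-free representation of Avizienis [21]. Let $q\ge Q$ be a power of two, and let $x$ be shared modulo $q^N$. Write $x_i=\sum_{j<N}x_{i,j}q^j$ in base $q$, and put
$$s_j=\sum_ix_{i,j},\qquad X[u,v)=\sum_{u\le j<v}s_jq^{j-u}.$$
Both are sums of substrings of components, so they are shared for free in any ring.

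A *carry sequence* is a sequence $c_0=0,c_1,\dots,c_N$ in $\{0,\dots,m\}$ whose *signed digits*
$$e_j=s_j+c_j-qc_{j+1}$$
satisfy $|e_j|<q$. Put $E[u,v)=\sum_{u\le j<v}e_jq^{j-u}$. Telescoping gives
$$E[u,v)=X[u,v)+c_u-q^{v-u}c_v.\tag{1}$$

**Lemma 1.**

*(a) $E[u,v)$ has the sign of its highest nonzero digit. The digits $e_u,\dots,e_{v-1}$ all vanish if and only if $X[u,v)+c_u\equiv0\pmod{q^{v-u}}$.*

*(b) Let $\tau_{i,j}=\lfloor Qx_{i,j}/q\rfloor$. The **local carries** $c_{j+1}=\lfloor\sum_i\tau_{i,j}/Q\rceil$ form a carry sequence.*

*(c) Any integers $|e_j|<q$ with $\sum_je_jq^j\equiv x\pmod{q^N}$ are the signed digits of a carry sequence.*

*Proof.* (a) Any $k$ consecutive digits represent an integer of absolute value less than $q^k$. So the highest nonzero digit dominates, and $E[u,v)$ is zero exactly when it is divisible by $q^{v-u}$. Now use (1).

(b) We have $0\le s_j/q-\sum_i\tau_{i,j}/Q<m/Q<1/4$. Hence $|s_j-qc_{j+1}|<3q/4$. Also $0\le c_j\le m<q/4$.

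(c) Set $c_u=(X[0,u)-E[0,u))/q^u$. This is an integer strictly between $-1$ and $m+1$, and $qc_{u+1}-c_u=s_u-e_u$. ∎

Multiplying all components by $2^{k'-k}$ turns $[\![x]\!]_{2^k}$ into $[\![2^{k'-k}x]\!]_{2^{k'}}$. We use this free *padding* to obtain convenient lengths.

### B. Building Blocks

**Lemma 2.** *The following have constant-depth programs.*

- ***Label.*** *Suppose each $S_i$ determines a label $a_i$ in a set of constant size. For any public integer function $h$, compute $[\![h(a_0,\dots,a_{m-1})]\!]_M$ at cost $O(\log M)$. This covers every function of constantly many shared bits.*
- ***Lift.*** *Given $[\![v]\!]_p$, where $p\ge Q$ is a power of two and $v\le p/4$, compute $[\![v]\!]_M$ at cost $O(\log M)$.*
- ***Zero.*** *Given $[\![x]\!]_{2^k}$, compute $[\![\mathbf 1\{x=0\}]\!]_2$ at cost $O(k\log k)$.*
- ***Prefix.*** *Given $N$ shared bits, compute their prefix and suffix ORs, and the indicator vectors of the first and last 1, at cost $O(N\log^2N)$.*

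*Proof.* For Label, evaluate $\sum_\alpha h(\alpha)\prod_i\mathbf 1\{a_i=\alpha_i\}$. This takes constantly many multiplications.

For Lift (compare [6]), write $\sum_iv_i=v+wp$. The number $\sum_i\lfloor Qv_i/p\rfloor/Q$ is within $1/4$ of $w$. So Label gives $[\![w]\!]_M$, and $v=\sum_iv_i-wp$ is linear.

For Zero, use the local carries in base $Q$. Each $e_j$ depends on two digits of each component. Let $L=O(k)$ exceed the number of digits. Label gives each $\mathbf 1\{e_j\ne0\}$ modulo $L$, and their sum $u$ vanishes exactly when $x=0$. Multiply the monomials $\xi^{u_i}$ in $\mathbb F_2[\xi]/(\xi^L-1)$, at cost $O(L)$, and take the constant coefficient.

For Prefix, use Label to share the bits modulo the least power of two above $N$. Apply Zero to all prefix and suffix sums. The indicator vectors are differences of adjacent ORs. ∎

*a) Sublinear Zero Test.* By Lemma 1, $x=0$ exactly when $\sum_je_j^2=0$. Sharing all the $e_j$ in a ring large enough for this sum would cost as much as sending $x$. We expand the squares instead. The term $\sum_js_j^2$ is a single gate. The terms involving carries are split into bit planes, so that the carries are shared only in a small ring.

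The protocol tests one of $T$ values, chosen by a secret one-hot vector. The conversions need only $T=1$.

> **Protocol $\Pi_{\mathsf{ZT}}$**
>
> **Input:** $[\![x^{(r)}]\!]_{2^k}$ for $r<T$, a one-hot $[\![f]\!]^{\mathbf B}$, and an integer $b$ with $\log_2Q\le b\le k+\log_2Q$.
>
> Let $q=2^b$ and $d=\lceil k/b\rceil$, and pad to $d$ digits. Let $p$ and $M$ be the least powers of two with $p\ge\max(Q,4m^2d)$ and $M\ge dq^2$. Share the $f_r$ modulo $p$ and $M$ by Label.
>
> 1. Compute the bits of $\tau_{i,j}=\bigoplus_rf_r\tau^{(r)}_{i,j}$. By Label, obtain the local carries $[\![c_j]\!]_p$ of the selected value.
> 2. Modulo $M$, compute $A_r=\sum_j(s^{(r)}_j)^2$ for each $r$, and then $A=\sum_rf_rA_r$.
> 3. Modulo $p$, for $\delta\in\{0,1\}$ and $h<b$, compute $V^{(r)}_{\delta,h}=\sum_{j<d}c_{j+\delta}\sum_i\mathrm{bit}_h(x^{(r)}_{i,j})$ for each $r$, and then $V_{\delta,h}=\sum_rf_rV^{(r)}_{\delta,h}$.
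> 4. Lift each $V_{\delta,h}$ to $\mathbb Z_M$ and set $U_\delta=\sum_h2^hV_{\delta,h}$.
> 5. For $\delta,\delta'\in\{0,1\}$, compute $C_{\delta\delta'}=\sum_{j<d}c_{j+\delta}c_{j+\delta'}$ modulo $p$, and Lift it to $\mathbb Z_M$.
> 6. Apply Zero to $A+2U_0-2qU_1+C_{00}-2qC_{01}+q^2C_{11}$.

**Lemma 3 (Correctness).** *$\Pi_{\mathsf{ZT}}$ outputs a shared bit that is 1 exactly when the selected value is zero.*

*Proof.* The integers $V_{\delta,h}$ and $C_{\delta\delta'}$ lie in $[0,m^2d]$, so Lift applies. Let $s_j$ and $e_j$ refer to the selected value. Then $A=\sum_js_j^2$ and $U_\delta=\sum_jc_{j+\delta}s_j$, so Step 6 tests
$$\sum_j(s_j+c_j-qc_{j+1})^2=\sum_je_j^2.$$
This integer lies in $[0,M)$, so it vanishes modulo $M$ only if all $e_j$ vanish. Apply Lemma 1(a). ∎

The depth is constant. For $T=1$ and $b=\lceil k^{1/3}\rceil+\log_2Q$, the cost is $O(k^{2/3}\log k)$ by Lemma 6.

*b) Filling.* The input is a pair of shared strings $\nu,g\in\{0,1\}^N$. Call position $j$ *marked* if $\nu_j=1$. For each $v$, the output $\beta_v$ is $g_j$ for the last marked $j<v$, or 0 if there is none. Carry propagation has this form.

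We first assume a *witness* for $\nu$. It consists of a sharing $[\![x]\!]_{Q^N}$ and Boolean sharings of the terms $c_0,\dots,c_{N-1}$ of a base-$Q$ carry sequence for it, such that $e_j\ne0$ exactly at the marked positions. By Lemma 1(a), the indicator that $[u,v)$ contains no mark is
$$\bigoplus_{\gamma=0}^m\mathbf 1\{c_u=\gamma\}\cdot\mathbf 1\{X[u,v)+\gamma\equiv0\bmod q^{v-u}\},\tag{2}$$
with $q=Q$. This takes $m+1$ calls to $\Pi_{\mathsf{ZT}}$, so its cost is sublinear in $v-u$.

> **Protocol $\Pi_{\mathsf{Fill}}$ (given a witness)**
>
> Pad with unmarked low positions so that $N$ is a power of two. Run Steps 1–4 in parallel for every dyadic interval $I$. If $|I|=2^a$, view $I$ as $2^{\lfloor a/2\rfloor}$ consecutive rows of length $2^{\lceil a/2\rceil}$.
>
> 1. Use (2) to find which rows contain a mark.
> 2. By Prefix, compute $z^I_r=\mathbf 1\{\text{rows }0,\dots,r\text{ have no mark}\}$. Also compute the indicator vector $f^I$ of the first row with a mark, and that of the last such row.
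> 3. By dot products with these vectors, extract the first such row of $\nu$, and the last such row of both $\nu$ and $g$. All are zero if $I$ has no mark.
> 4. By Prefix, compute $h^I_s=\mathbf 1\{\text{the first extracted row has no mark before column }s\}$. By Prefix and a dot product, compute the value $g^I$ of $g$ at the last mark of $I$, or 0 if there is none.
> 5. For each right child $I$ in the dyadic tree, with left sibling $I^-$, multiply all $z^I_r$ and $f^I_r$ by $g^{I^-}$.
> 6. For each $v$, compute with one gate
> $$\beta_v=\bigoplus_I\Big((g^{I^-}z^I_r)\oplus(g^{I^-}f^I_r)\,h^I_s\Big).$$
> Here $I$ ranges over the right children containing $v$, and $(r,s)$ is the position of $v$ in $I$.

**Lemma 4 (Correctness).** *$\Pi_{\mathsf{Fill}}$ computes every $\beta_v$ correctly.*

*Proof.* The bit $z^I_r\oplus f^I_rh^I_s$ is 1 exactly when $I$ has no mark before $v$. The siblings $I^-$ in Step 6 partition $[0,v)$. If none of them has a mark, all terms vanish.

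Otherwise let $j$ be the last mark before $v$, with $j\in J^-$. The term for $J$ equals $g_j$. For a smaller interval $I$, the sibling $I^-$ lies strictly between $j$ and $v$, so $g^{I^-}=0$. A larger interval $I$ contains $j$, so its term vanishes too. ∎

The depth is constant. The costs at the different scales decay geometrically and total $O(N)$, by Lemma 7.

### C. Sharing Conversions

> **Protocol $\Pi_{\mathsf{A2B}}([\![x]\!]_{2^\ell})$**
>
> 1. Pad to $N$ digits in base $Q$. By Label, compute the local carries, the digits $e_j$, and the bits $\nu_j=\mathbf 1\{e_j\ne0\}$ and $g_j=\mathbf 1\{e_j<0\}$.
> 2. Run $\Pi_{\mathsf{Fill}}$, with $x$ and its local carries as the witness.
> 3. By Label, compute the bits of $(e_v-\beta_v)\bmod Q$ for each $v$. Discard the padding.

A2B in turn supplies a witness for an arbitrary shared string.

> **Protocol $\Pi_{\mathsf{Wit}}([\![\nu]\!]^{\mathbf B})$**
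>
> 1. Draw a uniform element of $\mathbb Z_{Q^N}$ into each register, forming $[\![\rho]\!]_{Q^N}$. Obtain its base-$Q$ digits $\rho^{(j)}$ by $\Pi_{\mathsf{A2B}}$.
> 2. Compute $y_j=(\rho^{(j)}+\nu_j)\bmod Q$ by Label, and open all $y_j$.
> 3. Set $[\![x]\!]=\sum_jy_jQ^j-[\![\rho]\!]$. By Label, compute $c_j=(\nu_j-s_j)\bmod Q$, where the $s_j$ are the digit sums of this sharing.

Filling is now available on all inputs, and it yields a Boolean adder. The carries of $a+b$ are obtained by filling with $\nu_j=\mathbf 1\{a_j=b_j\}$ and $g_j=a_j$, where $j$ indexes bits. We finish with the usual reduction from B2A to addition [1], [22].

> **Protocol $\Pi_{\mathsf{B2A}}([\![x]\!]^{\mathbf B})$**
>
> Draw a uniform $[\![\rho]\!]_{2^\ell}$ as above and apply $\Pi_{\mathsf{A2B}}$. Compute $y=(x+\rho)\bmod2^\ell$ with the Boolean adder, open $y$, and output $y-[\![\rho]\!]$.

**Theorem 2 (Conversions).** *A2B, B2A, filling and Boolean addition on $\ell$ bits have admissible programs of constant depth and cost $O(\ell)$.*

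*Proof.* In $\Pi_{\mathsf{A2B}}$, Lemma 1(a) gives $\beta_v=\mathbf 1\{E[0,v)<0\}$. Since $|E[0,v)|<Q^v$,
$$\lfloor E[0,N)/Q^v\rfloor=E[v,N)-\beta_v\equiv e_v-\beta_v\pmod Q.$$
As $E[0,N)\equiv x\pmod{Q^N}$, this is digit $v$ of $x$.

In $\Pi_{\mathsf{Wit}}$, put $e_j=y_j-\rho^{(j)}\in\{0,1,1-Q\}$. Then $e_j\ne0$ exactly when $\nu_j=1$, and $\sum_je_jQ^j\equiv x$. By Lemma 1(c), these digits come from a carry sequence. Its terms satisfy $c_j\equiv e_j-s_j\equiv\nu_j-s_j\pmod Q$ and $0\le c_j\le m<Q$. They are therefore the values computed in Step 3. The correctness of the adder and of B2A follows.

In both openings, $y$ is uniform as long as one register's coin is uniform, so (M) holds. Each program makes $O(1)$ calls to $\Pi_{\mathsf{Fill}}$ and has $O(\ell)$ further cost. ∎

**Theorem 3 (Finite Automata).** *For every fixed finite automaton, its entire state sequence on a Boolean-shared word of length $N$ has an admissible program of constant depth and cost $O(N)$.*

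*Proof.* By the Krohn–Rhodes theorem [23], the state is a function of the states of a fixed finite cascade of automata. At each level of the cascade, the transition is determined by the current letter and the states of the earlier levels. Each level is of one of two kinds: all its transitions are identities or constant maps, or all are permutations. We process the levels in order, computing their transitions by Label.

A level of the first kind is a filling problem for each bit of the state. The marks are the constant maps, with the initial state prepended as a mark.

For the second kind, we need the prefix products of $g_1,\dots,g_N$ in a fixed group. We use the masking of Bar-Ilan and Beaver [24]. Let $h_0=1$, and let each other $h_j$ be a product of $m$ uniform group elements, one from each register. Open all $y_j=h_{j-1}g_jh_j^{-1}$. With everything else fixed, the coins of any one register map bijectively to $(y_1,\dots,y_N)$, so (M) holds. Finally $g_1\cdots g_j=(y_1\cdots y_j)h_j$. Each position needs $O(1)$ uses of Label. ∎

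## V. Privacy Preserving Machine Learning

### A. Secure Comparison

Theorem 2 lets us speed up Step 4 of $\Pi_{\mathsf{ZT}}$. Apply A2B to each $V_{\delta,h}$. For each bit position $a<\log_2p$, apply B2A to obtain $\sum_h2^h\mathrm{bit}_a(V_{\delta,h})$ modulo $M$. Adding these with weights $2^a$ gives $U_\delta$. This *fast* $\Pi_{\mathsf{ZT}}$ costs $O((d+Tb)\log k)$ by Lemma 6. The conversions use only the original version, so there is no circularity.

To find a sign, we search a tree for the highest nonzero signed digit, in the spirit of [14]. Extracting the current block from the input would be too expensive. We leave it in place and test it through the selection vector of $\Pi_{\mathsf{ZT}}$. As the number of candidate blocks grows, we shrink the parameter $b$, so every level has the same cost bound.

> **Protocol $\Pi_{\mathsf{MSB}}([\![x]\!]_{2^\ell})$, with fan-out $F$ and height $H$**
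>
> Let $D=F^H$, $w=\lceil\ell/D\rceil+\log_2Q$ and $q=2^w$. Pad $x$ to $Dw+1$ bits. The low $Dw$ bits of the components form a sharing modulo $q^D$. Compute its local carries and the bits $\mathbf 1\{c_j=\gamma\}$ by Label. Its $D$ digit positions are the leaves of an $F$-ary tree. Initially $f=(1)$ selects the root.
>
> 1. For $a=0,\dots,H-1$, with $T=F^a$ and $z=D/F^{a+1}$:
>    - For each $h<F$ in parallel, use (2) to test whether all $z$ signed digits in child $h$ of the selected node vanish. Obtain the first factor of (2) by a dot product with $f$. Obtain the second by fast $\Pi_{\mathsf{ZT}}$ on the $h$th children of all $T$ nodes, with selection vector $f$, $k=wz$ and $b=z+\log_2Q$.
>    - By Prefix, compute the one-hot vector $o$ of the highest nonzero child, taking child 0 if there is none. Replace $f$ by $(f_ro_h)_{r,h}$.
> 2. Now $f$ selects a leaf $j$. By dot products, extract the bits of all $x_{i,j}$, of $c_j$ and of $c_{j+1}$. Compute $e_j$ modulo $2q$ by B2A, and its top bit $\beta$ by A2B.
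> 3. Output $\bigoplus_i\mathrm{msb}(x_i)\oplus(c_D\bmod2)\oplus\beta$.

**Theorem 4 (Comparison).** *For every $\varepsilon>0$, sign extraction and comparison of arithmetically shared $\ell$-bit words, with Boolean-shared output, have admissible programs of constant depth and cost $O(\ell^{1/2+\varepsilon})$. They also have programs of depth $O(\log\ell)$ and cost $O(\sqrt\ell\log^2\ell)$. Equality has constant depth and cost $O(\sqrt\ell\log\ell)$.*

*Proof.* By induction, the selected node contains the highest nonzero digit whenever one exists. Since $|e_j|<q$, we get $\beta=\mathbf 1\{e_j<0\}=\mathbf 1\{E[0,D)<0\}$. This also holds when all digits vanish. By (1), the carry into the top bit is
$$\lfloor X[0,D)/q^D\rfloor=c_D-\beta,$$
so the output is $\mathrm{msb}(x)$.

Signed and unsigned comparison are functions of $\mathrm{msb}(x)$, $\mathrm{msb}(y)$ and $\mathrm{msb}(x-y)$. Equality is fast $\Pi_{\mathsf{ZT}}$ on $x-y$, with $T=1$ and $b=\lceil\sqrt\ell\rceil+\log_2Q$. The costs follow from Lemmas 6 and 8. ∎

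### B. Division and Square Root

By Theorem 2, shared integers of $O(\ell)$ bits can be moved to wider rings, multiplied exactly, compared, and rounded at a public binary position. Each of these takes constant depth and cost $O(\ell)$. The same holds for fixed-point numbers of $O(\ell)$ bits.

Opening a multiplicatively masked divisor and inverting it in public is an old idea [24], [25]. For real quotients, the difficulty is to hide the divisor perfectly with a short mask. We discretize the scale-invariant (Benford) distribution in a way that loses nothing.

Let $P=\ell+O(1)$, with a sufficiently large constant. For an integer $Y\in[2^P,2^{P+1})$ and a real $\rho\in[1,2)$, define
$$\eta=\mathbf 1\{Y\rho\ge2^{P+1}\},\qquad Y\odot\rho=\lfloor Y\rho/2^\eta\rfloor\in[2^P,2^{P+1}).$$
The fractions with denominator below $2^{P+1}$ divide $[1,2)$ into left-closed, right-open cells, each longer than $2^{-2P-2}$. Define a distribution $\mathcal D$ as follows. Draw $U$ uniformly from $[0,1)$, and output the least multiple of $2^{-2P-2}$ in the cell containing $2^U$. As a coin, its range is the set of all such multiples in $[1,2)$.

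**Lemma 5.** *For $\rho\sim\mathcal D$ and every $Y$, the value $Y\odot\rho$ is distributed as $\lfloor2^{P+U}\rfloor$. Moreover, $\mathcal D$ can be sampled exactly in expected polynomial time.*

*Proof.* The value $Y\odot\rho$ depends on $\rho$ only through $\lfloor Y\rho\rfloor$, which is constant on each cell. Hence
$$Y\odot\rho=Y\odot2^U=\lfloor2^{P+\operatorname{frac}(\log_2Y+U)}\rfloor,$$
and this fractional part is uniform.

To sample, draw bits of $U$ until a computed interval enclosing $2^U$ lies within one cell. Cell endpoints are found by continued fractions. The probability of needing more than $h$ bits is $O(2^{2P-h})$. ∎

> **Protocol $\Pi_{\mathsf{Div}}([\![a]\!],[\![b]\!])$**
>
> 1. Replace $b$ by $\max(b,1)$. Let $\sigma$ satisfy $Y_0=2^\sigma b\in[2^P,2^{P+1})$. A2B and filling, from the high end, give the one-hot vector of the leading bit of $b$. Reindexing it and applying B2A gives $[\![2^\sigma]\!]$, and hence $[\![Y_0]\!]$.
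> 2. Draw $\rho_i\sim\mathcal D$ into each $S_i$. For $i=0,\dots,m-1$, compute $Y_{i+1}=Y_i\odot\rho_i$ and the associated bit $\eta_i$. Open $Y=Y_m$.
> 3. Compute $\mu=2^\sigma\prod_i\rho_i2^{-\eta_i}$ exactly. With the public number $Z=\lceil2^{2P+1}/Y\rceil/2^{2P+1}$, output $\lfloor a\mu Z\rfloor$.

**Theorem 5 (Division).** *For unsigned $\ell$-bit words $a$ and $b\ge1$, the values $\lfloor a/b\rfloor$, $a\bmod b$ and $\lfloor\sqrt a\rfloor$ have admissible programs of constant depth and cost $O(\ell)$.*

*Proof.* Fix all coins except $\rho_c$. By Lemma 5, the distribution of $Y_{c+1}$ does not depend on $Y_c$. The opened value is a fixed function of $Y_{c+1}$, so (M) holds.

Each rounding in Step 2 has relative error at most $2^{-P}$. Thus $(1-2^{-P})^mb\mu\le Y\le b\mu$, which gives
$$1/b\le\mu/Y\le(1+O(2^{-P}))/b.\tag{3}$$
Also $1/Y\le Z\le(1+2^{-P})/Y$. By the choice of $P$, we get $a/b\le a\mu Z<(a+1)/b$. No integer lies strictly between $a/b$ and $(a+1)/b$, so the quotient is exact. The remainder takes one more multiplication.

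For the square root, run the masking on $b=\max(a,1)$ and write
$$\sqrt{\mu/Y}=2^{\lfloor\sigma/2\rfloor}\cdot2^{(\sigma\bmod2)/2}\cdot Y^{-1/2}\prod_i\sqrt{\rho_i}\;2^{-\eta_i/2}.$$
The bits of the first factor, and $\sigma\bmod2$, are linear in the one-hot vector of Step 1. Every other factor is public, depends on one register, or depends on one shared bit. Round these factors up, with relative error at most $2^{-P}$, and multiply the product by $a$. By (3), the result lies in $[\sqrt a,\sqrt a(1+O(2^{-P}))]\subseteq[\sqrt a,\sqrt{a+1})$. Its floor is therefore $\lfloor\sqrt a\rfloor$.

Both programs perform $O(1)$ operations on numbers of $O(\ell)$ bits. ∎

### C. Truncation and Activation Functions

Exact truncation is A2B, a shift with sign extension, and B2A. Bitwise operations are handled in the same way. For a secret shift by $\sigma<\ell$, let $L$ be the least power of two with $L\ge\ell$. The coefficients of $\prod_i\xi^{\sigma_i}$ in $\mathbb F_2[\xi]/(\xi^L-1)$ are the bits of $2^\sigma$, by which we then multiply or divide.

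ReLU and Trident's piecewise linear sigmoid take constantly many comparisons and multiplications, with Label moving the comparison bits into $\mathbb Z_{2^\ell}$. Trident's softmax, $\mathsf{relu}(u_i)/\sum_j\mathsf{relu}(u_j)$, takes one division of $O(\ell)$-bit numbers per output. Composing these programs and applying Theorem 1 gives the following.

**Corollary 6.** *Consider a circuit of size $s$, counting inputs, and depth $\Delta$ on $\ell$-bit words. Its gates may be sums or dot products of any length, bitwise operations, shifts, comparisons, exact truncations, quotients, remainders and square roots. In settings (A) and (P), it can be evaluated with perfect security in $O(\Delta)$ rounds and $O(s\ell)$ bits.*

In particular, for the models considered in [2], prediction and each training iteration take $O(1)$ rounds per layer. They take $O(\ell)$ bits per activation, error term and updated weight.

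## VI. Lower Bounds

Here $n$ and $1\le t<n$ are any constants. Inputs and outputs use the sharing of Section III, and message lengths are fixed in advance. The bounds use only perfect correctness, and they allow arbitrary input-independent correlated randomness for free.

**Theorem 7.**

*(a) A2B and B2A each require $\Omega(\ell)$ bits.*

*(b) If $t\ge n/2$, zero testing and sign extraction require $\Omega(\ell)$ bits.*

*(c) If $n=3$ and $t=1$, they require $\Omega(\ell^{1/600})$ bits.*

*Proof.* Fix the randomness, so that the protocol is deterministic. We have $x=0$ exactly when $\mathrm{msb}(x)=0$ and $\mathrm{msb}(x-1)=1$. It therefore suffices to treat zero testing in (b) and (c).

(a) Consider $m$ players, where player $i$ sees every row of $z\in\{0,1\}^{m\times N}$ except row $i$. If input component $i$ depends only on row $i$, these players can simulate the protocol, since every party misses some register.

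Computing $G_p(z)=\sum_j\prod_iz_{ij}\bmod p$, for $p\in\{2,3\}$, takes $\Omega(N)$ bits in this model. Indeed, the Cauchy–Schwarz bound of Babai, Nisan and Szegedy [26], applied to $\omega^{G_p}$ for a primitive $p$th root of unity $\omega$, shows that the fraction $\alpha$ of inputs with any given transcript satisfies
$$\alpha^{2^m}\le\Big(\mathbb E_{u,u'\in\{0,1\}^m}\,\omega^{\prod_i(u_i-u_i')}\Big)^N=\big(1-2^{-m}(1-\cos(2\pi/p))\big)^N.$$

For A2B, take $N=\lfloor\ell/\log_2Q\rfloor$ and $x_i=\sum_jz_{ij}Q^j$, and add $Q/2-m$ to each of these digits of $x_0$. The top bit of digit $j$ of the sum is then $\prod_iz_{ij}$. After A2B, announcing $O(1)$ bits reveals the parity of these bits, which is $G_2(z)$.

For B2A, take $N=\lfloor\ell/2\rfloor-1$ and put $z_{ij}$ in bit $2j$ of component $i$. The value $v=\sum_j4^j\bigoplus_iz_{ij}$ is at most $2^\ell/4$. As in Lift, the top $\log_2Q$ bits and the residues modulo 3 of the output components reveal $v\bmod3$. Since $-2\equiv4\equiv1\pmod3$,
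$$v\equiv\sum_j\ \sum_{\emptyset\ne J\subseteq\{0,\dots,m-1\}}\ \prod_{i\in J}z_{ij}\pmod3.$$
For each proper subset $J$, a player outside $J$ announces its contribution. What remains is $G_3(z)$.

(b) Split the parties into two groups of size at most $t$. There are two distinct registers, one unseen by each group. Put $u$ in one, $-v$ in the other, and zero in the rest. Opening the result gives a deterministic two-party protocol for deciding $u=v$, which needs $\ell$ bits.

(c) We follow [15]. Append the three output components to a protocol with $C$ bits. Colour $(u,v)\in\mathbb Z_{2^\ell}^2$ by the transcript on the components $(u,v,-u-v)$. Suppose that a corner $(u,v),(u+\delta,v),(u,v+\delta)$ with $\delta\ne0$ has one colour. On $(u,v,-u-v-\delta)$, each party sees the same input as in one of these three executions. By induction on the messages, the transcript is the same, so a nonzero value is accepted.

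Hence some corner-free set has density at least $2^{-C-3}$. By Jaber et al. [27, Theorem 1.1], a corner-free subset of $G^2$, for a finite abelian group $G$, has density at most $\exp(-\Omega((\log|G|)^{1/600}))$. ∎

By the proof of (c), a three-party comparison with $o(\sqrt\ell)$ bits would give corner-free sets denser than the Behrend-type constructions surveyed in [27].

## VII. Conclusion

With a fixed number of parties and an honest majority, the word operations used in PPML cost at most a constant times the standard multiplication protocol, in rounds and communication together. Comparison costs asymptotically less. Two questions remain open. One is whether these methods can be made competitive at practical word lengths. The other is the exact exponent for three-party comparison, which lies between $1/600$ and $1/2$.

## Appendix A: Analysis of Conversions

**Lemma 6 (Communication).** *$\Pi_{\mathsf{ZT}}$ has constant depth and cost $O((d+Tb)\log k+b^2)$. Its fast version has constant depth and cost $O((d+Tb)\log k)$.*

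*Proof.* We have $\log p=O(\log k)$ and $\log M=O(b+\log k)$. Each sum of products is one gate, so the costs are as follows.

| Step | Cost |
|---|---|
| Sharing $f$, and Step 2 | $O(T(b+\log k))$ |
| Step 1 | $O(d\log k)$ |
| Step 3 | $O(Tb\log k)$ |
| Step 4 | $O(b(b+\log k))$ |
| Steps 5 and 6 | $O((b+\log k)\log k)$ |

The fast Step 4 makes $2b$ conversions of $O(\log k)$ bits and $O(\log k)$ conversions of $O(b+\log k)$ bits. By Theorem 2, it costs $O((b+\log k)\log k)$. Since $db\ge k$, we have $\log k=O(d+b)$, which absorbs the $\log^2k$ terms. Every step consists of constantly many stages of parallel constant-depth programs. ∎

**Lemma 7 (Communication).** *Given a witness, $\Pi_{\mathsf{Fill}}$ has constant depth and cost $O(N)$.*

*Proof.* Consider an interval of length $L$. Step 1 makes $O(\sqrt L)$ zero tests on $O(\sqrt L)$ bits. With the original $\Pi_{\mathsf{ZT}}$, each costs $O(L^{1/3}\log L)$. Steps 2–5 cost $O(\sqrt L\log^2L)$, since extracting a row takes one binary gate per column. The interval therefore costs $O(L^{5/6}\log L)$. Summing over all dyadic intervals gives
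$$\sum_{a\ge0}\frac N{2^a}\cdot O\big(2^{5a/6}(a+1)\big)=O(N).$$
Step 6 consists of $N$ binary gates. No interval waits for another before Step 5, so the depth is constant. ∎

## Appendix B: Analysis of ML Protocols

**Lemma 8 (Communication).** *If $F^H=\Theta(\sqrt\ell)$, then $\Pi_{\mathsf{MSB}}$ has depth $O(H)$ and cost $O(HF\sqrt\ell\log\ell)$.*

*Proof.* Both $D$ and $w$ are $O(\sqrt\ell)$. In each call to fast $\Pi_{\mathsf{ZT}}$ we have $d\le w$ and $Tb=O(Tz)=O(D)$. The call therefore costs $O(\sqrt\ell\log\ell)$. Each level makes $O(F)$ parallel calls and spends $O(F\log^2F+D)$ to update $f$. The initial carries cost $O(D)$, and Steps 2 and 3 cost $O(w)$. ∎

For the first bound in Theorem 4, take $H=\lceil1/\varepsilon\rceil$ and $F=\lceil\ell^{1/(2H)}\rceil$. For the second, take $F=2$ and $H=\lceil\frac12\log_2\ell\rceil$.

## Appendix C: Security of our Constructions

Call a register *visible* if a corrupt party holds it, and *hidden* otherwise. At least one register is hidden.

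**Lemma 9 (Privacy).** *Run an admissible program without deviations. Fix the corrupt parties' randomness, and fix the coins of the visible registers arbitrarily within their ranges. Then the distribution of the adversary's view does not depend on the initial contents of the hidden registers.*

*Proof.* We use induction on the structure of the program.

In a gate in setting (A), a corrupt $P_c$ receives only the values $u_{cj}$, each padded by its own fresh $r_{cj}$ from the hidden register. In setting (P), the adversary receives a proper subset of the components of each honest dealer's uniform sharing. In both cases these values are uniform, conditioned on everything that came before.

The claim is preserved by sequential composition, because the view determines the visible registers at every point. Parallel composition produces the same messages as sequential composition.

Now consider a masked opening. The inductive hypothesis applies to its subprogram for every value of the hidden masks. So the view of the subprogram is independent of those masks, and its distribution does not depend on the earlier hidden contents. Conditioned on that view, the hidden masks keep their original distribution. By (M), the distribution of $y$ then does not depend on the earlier contents either. We pass $y$ through a gate before opening it, which at most doubles the cost of the opening. Its hidden components are then uniform subject to the sum being $y$, so opening them reveals only $y$. ∎

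*Proof of Theorem 1.* Each instruction, including the dealing and checking of its coins, takes $O(1)$ rounds and communication proportional to its cost. Broadcasts add $O(1)$ bits per layer. The fallback sends each input and output component $O(1)$ times.

The simulator runs the honest parties with the hidden input components set to zero. At the end it gives the functionality the resulting visible output components. If a fallback occurs, it instead deals uniform visible components on behalf of the named party and gives those to the functionality.

In setting (P), Lemma 9 shows that the simulated view has the real distribution. By correctness, the real output components sum to the value of $f$. The last gate includes an honest dealer's uniform sharing, so the hidden components are uniform subject to this sum. This is also their ideal distribution.

In setting (A), the dealing of coins does not involve the inputs, so we may condition on the adversary's view of it. If it ends without a complaint, the honest holders of each register agree on coins within range. The coins of the hidden register are correctly distributed, since all its holders are honest.

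Every later gate message has two senders, and every opened component has three. Hence, until the first complaint, the honest parties' registers equal those of the execution without deviations on the same coins. Honest messages in a layer depend only on the registers at the start of that layer. An honest party complains exactly when a corrupt gate message differs from the prescribed one, and the prescribed message is determined by the adversary's view.

The whole interaction up to the first complaint is thus a function of the adversary's randomness and of its view in the execution without deviations. By Lemma 9, it is simulated perfectly. If nobody complains, correctness determines the single hidden output component exactly as the functionality does. Otherwise the named party is honest, recovers the true inputs by majority, and deals a uniform sharing of the correct output. In both cases the real and ideal distributions coincide. ∎
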